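\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[nohead,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathbf{E}}
\newcommand{\Pw}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\begin{document}

\title{\LARGE\bf On Non-Bayesian Social Learning\\ over Time-Varying Networks: An Exact Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
We consider agents who repeatedly average their own Bayesian posterior with the beliefs of their neighbors. Molavi and Jadbabaie proved that, on a fixed strongly connected network, such agents learn any true state that they can collectively distinguish. We give a condition that is both necessary and sufficient for learning on time-varying networks. The weights on neighbors are unrestricted. We require that each agent either has a self-reliance bounded away from zero, or has a true signal distribution that is not a mixture of false ones, and we show that this requirement cannot be dropped. The condition characterizes learning in probability on deterministic networks. It characterizes almost sure learning when no agent's influence vanishes, even if the weights depend on the beliefs. The main tool also gives a finite-time error bound of optimal order, with constants that are independent of the network and its size.
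\end{abstract}

\section{Introduction}

People rarely consult the same sources with the same attention for long. An investor may follow one analyst for a year, lose interest in him, and then listen mostly to colleagues who share her views. If the evidence about an unknown state of the world is scattered across a society, such shifts of attention decide whether it is ever put together. We ask exactly which patterns of attention allow everyone to learn the state.

We work with the update rule of Jadbabaie, Sandroni, and Tahbaz-Salehi \cite{JST,JMST}. In every period an agent applies Bayes' rule to a private signal and takes a weighted average of the result and of her neighbors' beliefs. The weight on her own posterior is her self-reliance. Learning was first proved in \cite{JST} for agents who have a revealing signal, that is, one that favors the truth over all the states they can distinguish from it. Molavi and Jadbabaie \cite{MJ} removed this hypothesis. They assume a fixed strongly connected network, positive self-reliances, and one agent whose prior does not exclude the truth.

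We replace these sufficient conditions by an exact one. For each state $\theta$, halve the self-reliance of every agent who can distinguish $\theta$ from the truth, and run the resulting linear averaging process, without any signals, from the prior beliefs on $\theta$. Our main result, Theorem~\ref{thm:main}, says that all agents learn in probability if and only if this process tends to zero for every false state and becomes everywhere positive for the true state. No connectivity, balance, or lower bound on the weights of neighbors is assumed, and the signal spaces are general. A lower bound on self-reliance is needed only for agents whose true signal distribution is a mixture of false ones. In particular, with two states, with Gaussian signals, or with revealing signals, the theorem covers every sequence of stochastic matrices.

Two further results accompany it. Theorem~\ref{thm:rate} bounds the expected error at any finite time by $O(1/k)$, plus a multiple of the probability that a backward random walk has tested all false states in fewer than $k$ successive rounds. The order $1/k$ is optimal. Theorem~\ref{thm:as} shows that the same criterion governs almost sure learning, path by path, when the influence of every agent stays bounded below. There the weights may be random and may react to the beliefs. Without a condition on influence, almost sure learning can fail even though learning in probability holds.

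Several papers study social learning with changing weights. For the present rule, Liu et al.\ \cite{Liu} treat matrices of the form $(1-\eta_t)I+\eta_tA$. The closest work is that of Parasnis, Franceschetti, and Touri \cite{PFT}. They state a sufficient condition for random networks that are independent over time, are independent of the signals, belong to the Class $\mathcal P^*$ of Touri and Nedi\'c \cite{TN}, and have recurring epochs of good connectivity. Example~\ref{ex:fail} below is a counterexample to their Theorem~1(ii), as stated in the arXiv version. Corollary~\ref{cor} restores its conclusion under our requirement on the agents, without either independence hypothesis. For rules that apply the Bayesian step after the aggregation, decaying weights are studied in \cite{MTJ,UJ,ORC}, under uniform connectivity and a common rate of decay. Exponential rates for arithmetic averaging on fixed networks are found in \cite{KITS}.

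\section{The Model}

The set of states $\Theta$ is finite, has at least two elements, and contains the true state $\theta^*$. The agents are $\mathcal N=\{1,\dots,n\}$. At time $t\ge1$ agent $i$ sees a signal $\omega_{i,t}$ in a measurable space $S_i$. The profiles $\omega_t=(\omega_{1,t},\dots,\omega_{n,t})$ are i.i.d.\ over time, with arbitrary dependence across agents. In state $\theta$ the signal of agent $i$ has density $\ell_i^\theta$ with respect to a fixed $\sigma$-finite measure, which we omit from integrals. We write $\ell_i^*=\ell_i^{\theta^*}$, and $\E$ for expectation under the true state. Throughout we assume that
\[
\beta=\min_{i,\theta}\Big(\int\sqrt{\ell_i^\theta\ell_i^*}\Big)^2>0,
\]
so that a single signal is never certain to refute a state. This is automatic in the setting of \cite{MJ}, where $S_i$ is finite and $\ell_i^*>0$.

Let $\bar\Theta_i$ be the set of states with $\ell_i^\theta=\ell_i^*$ almost everywhere, and put
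\[
\Delta_i=\Theta\setminus\bar\Theta_i,\qquad D_\theta=\{i:\theta\in\Delta_i\}.
\]
Thus $D_\theta$ is the set of agents who can distinguish $\theta$ from the truth.

The network is a sequence of row-stochastic matrices $A(t)=(a_{ij}(t))$, $t\ge0$. It is deterministic until Section~\ref{sec:as}. Agent $i$ starts from a deterministic prior $\mu_{i,0}$ on $\Theta$. Her forecast at time $t$ is $m_{i,t}=\sum_\theta\mu_{i,t}(\theta)\ell_i^\theta$, and she updates by
\begin{equation}\label{eq:update}
\mu_{i,t+1}=a_{ii}(t)\psi_{i,t+1}+\sum_{j\ne i}a_{ij}(t)\mu_{j,t},
\qquad
\psi_{i,t+1}(\theta)=\mu_{i,t}(\theta)\frac{\ell_i^\theta(\omega_{i,t+1})}{m_{i,t}(\omega_{i,t+1})}.
\end{equation}
If the denominator vanishes we set $\psi_{i,t+1}=\mu_{i,t}$. Let $\G_t$ be the $\sigma$-field of everything determined before $\omega_{t+1}$ is drawn, including $A(t)$. We measure forecast errors by
\[
d_{i,t}=\mathrm{TV}(m_{i,t},\ell_i^*)=\frac12\int|m_{i,t}-\ell_i^*|,
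\qquad
K_{i,t}=\int\ell_i^*\log\frac{\ell_i^*}{m_{i,t}}.
\]

Let $A_\theta(t)$ be obtained from $A(t)$ by halving $a_{ii}(t)$ for each $i\in D_\theta$. With $\mu_t(\theta)=(\mu_{i,t}(\theta))_{i\in\mathcal N}$, define
\[
z_0(\theta)=\mu_0(\theta),\qquad z_{t+1}(\theta)=A_\theta(t)z_t(\theta).
\]
These vectors depend on the signal structure only through the sets $D_\theta$. By induction,
\begin{equation}\label{eq:support}
\mu_{i,t}(\theta)>0\quad\Longrightarrow\quad z_{i,t}(\theta)>0.
\end{equation}
The converse holds almost surely if $\ell_j^\theta(\omega_{j,1})>0$ almost surely for every $j$, and in particular for $\theta=\theta^*$.

As is standard for averaging dynamics, we trace beliefs back in time. The \emph{backward walk} from $(i,T)$ is the Markov chain $X_T=i,X_{T-1},\dots,X_0$ whose \emph{step $t$} goes from $X_{t+1}=j$ to $X_t=k$ with probability $a_{jk}(t)$. We denote its law and expectation by $\Pw_{i,T}$ and $\Ew_{i,T}$. Step $t$ is a \emph{$\theta$-test} if $X_{t+1}=X_t\in D_\theta$. If $N_\theta(s)$ is the number of $\theta$-tests among the steps $s,\dots,T-1$, then
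\begin{equation}\label{eq:walk}
z_{i,T}(\theta)=\Ew_{i,T}\big[2^{-N_\theta(s)}z_{X_s,s}(\theta)\big].
\end{equation}
A \emph{round} is an interval of steps that contains a $\theta$-test for every $\theta\neq\theta^*$. Let $R$ be the largest number of disjoint rounds among the steps $0,\dots,T-1$.

\section{Asymptotic Learning}

On changing networks two notions of learning have to be kept apart.

\begin{definition}
The agents learn in probability if $\mu_{i,t}(\theta^*)\to1$ in probability for every $i$. They learn on a sample path if this convergence holds for every $i$ along that path.
\end{definition}

Our point of departure is the following result.

\begin{theorem}[Molavi \& Jadbabaie \cite{MJ}]\label{thm:MJ}
Let each $S_i$ be finite, with $\ell_i^*>0$. Suppose that $A(t)=A$ is irreducible with positive diagonal and that $\mu_{i,0}(\theta^*)>0$ for some $i$. Then $\mu_t(\theta)\to0$ almost surely for every $\theta$ with $D_\theta\ne\emptyset$.
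\end{theorem}

We will replace its hypotheses by the following conditions.
\begin{itemize}
\item[(G)] For some $t$, all entries of $z_t(\theta^*)$ are positive.
\item[(E$_\theta$)] $z_t(\theta)\to0$ as $t\to\infty$.
\end{itemize}

First we explain why some restriction on the agents is needed. Suppose $D_\theta\neq\emptyset$ for all $\theta\ne\theta^*$. Following \cite{PFT}, call $[s,s']$ a \emph{$\gamma$-epoch} if, for every $i$ and every $\theta\neq\theta^*$, there are $j\in D_\theta$ and $s<t\le s'$ with
\[
a_{jj}(t)\ge\gamma,\qquad \big(A(t-1)\cdots A(s)\big)_{ji}\ge\gamma.
\]
Take finite signal sets, positive likelihoods, positive priors, and doubly stochastic matrices with some product $A(t)\cdots A(0)$ positive. In this case Theorem~1(ii) of \cite{PFT} asserts almost sure learning whenever there are infinitely many disjoint $\gamma$-epochs of bounded length. The next example has all these properties, and it satisfies (G) and every (E$_\theta$), $\theta\neq\theta^*$.

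\begin{example}\label{ex:fail}\normalfont
Let $n=4$, $\Theta=\{\theta^*,\theta_+,\theta_-\}$ and $S_i=\{-1,1\}$, with $\ell_i^*(s)=\frac12$ and $\ell_i^{\theta_\pm}(s)=\frac12\pm\frac s4$. Every prior is $(\frac1{25},\frac{12}{25},\frac{12}{25})$. Time is divided into cycles. In cycle $k\ge1$ put $r=2^{k+13}$, $\eta=r^{-4}$ and $\epsilon=r^{-6}$, and use the matrices
\[
\frac13\begin{pmatrix}0&1&1&1\\1&0&1&1\\1&1&0&1\\1&1&1&0\end{pmatrix},\quad
\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&0&1\\0&0&1&0\end{pmatrix},\quad
\begin{pmatrix}0&1-\epsilon&\epsilon&0\\1-\epsilon&0&0&\epsilon\\ \epsilon&0&\eta&1-\eta-\epsilon\\0&\epsilon&1-\eta-\epsilon&\eta\end{pmatrix}
\]
in this order, for $1$, $1$ and $r^7$ periods. All three are symmetric, and the product over the first three periods is positive. The first two periods of each cycle form a $\frac13$-epoch, and they multiply $\sum_iz_{i,t}(\theta_\pm)$ by at most $5/6$. Nevertheless, \emph{with probability at least $1/2$, no agent's belief on $\theta^*$ ever exceeds $1/2$.}

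To prove this, write $w_i=\mu_{i,t}(\theta^*)$ and $x_i=\mu_{i,t}(\theta_+)-\mu_{i,t}(\theta_-)$. After a signal $s$, Bayes' rule turns $(w,x)$ into $\hat w=w/(1+xs/2)$ and $\hat x=(x+(1-w)s/2)/(1+xs/2)$. Conditionally on the past,
\[
\E\hat w=\frac{4w}{4-x^2}\le w+\frac{x^2}3,\qquad \E\hat x=\frac{3+w}{4-x^2}\,x.
\]
Put $Y=x_1^2+x_2^2$, $Z=x_3^2+x_4^2$ and
\[
V=w_1+w_2+w_3+w_4+16Z+16gY.
\]
Here $g=1$ before the second period of a cycle is carried out, and afterwards $g=(1-\epsilon)^j$ when $j$ periods of the cycle remain. The first period does not increase $V$. After the second we have $g\le e^{-r}$, so that period increases $V$ by at most $32e^{-r}$ in conditional expectation.

Consider a later period that starts with $V\le1/2$, and let primes denote updated values. Then $w_3\le1/2$ and $x_3^2\le1/32$, so $(\E\hat x_3)^2\le\frac78x_3^2$. Hence $b=\eta\,\E\hat x_3+(1-\eta-\epsilon)x_4$ satisfies $b^2\le\frac78\eta x_3^2+(1-\eta)x_4^2$. Since $\epsilon^2=\eta^3$,
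\[
\E(x_3')^2\le(b+\epsilon x_1)^2+\eta^2\le\Big(1+\frac\eta{16}\Big)b^2+\Big(1+\frac{16}\eta\Big)\epsilon^2+\eta^2\le\Big(1+\frac\eta{16}\Big)b^2+18\eta^2.
\]
Adding the same bound for agent 4 gives $\E Z'\le(1-\eta/16)Z+36\eta^2$. Also $g'Y'\le gY+\epsilon Z$ by convexity. Therefore
\[
\E V'-V\le(\eta/3-\eta+16\epsilon)Z+576\eta^2\le576\eta^2.
\]
These increments add up to at most $608/r$ per cycle. If $V$ is stopped when it first exceeds $1/2$, its expectation thus stays below $4/25+608\cdot2^{-13}<1/4$. Markov's inequality gives the claim.
\end{example}

In this example $\ell_i^*$ is a mixture of false distributions. The faint updates of agents 3 and 4 steer the beliefs back to that mixture and erase what the other two agents have learned. The next assumption excludes this combination of faint updates and imitation of the truth.

\begin{assumption}\label{as:agents}
There is $\delta\in(0,1]$ such that each agent $i$ is of at least one of the following two kinds.
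\begin{itemize}
\item[(a)] Self-reliant: $a_{ii}(t)\ge\delta$ for all $t$, and $\mathrm{TV}(\ell_i^\theta,\ell_i^*)\ge\delta$ for all $\theta\in\Delta_i$.
\item[(b)] Separating: $\mathrm{TV}\big(\sum_\theta\nu(\theta)\ell_i^\theta,\ell_i^*\big)\ge\delta$ for every probability distribution $\nu$ on $\Delta_i$.
\end{itemize}
\end{assumption}

By compactness, such a $\delta$ exists exactly when each agent has either $\inf_ta_{ii}(t)>0$ or $\ell_i^*\notin\mathrm{conv}\{\ell_i^\theta:\theta\in\Delta_i\}$. The second alternative holds if $|\Theta|=2$, if the agent has a revealing signal, or if her distinct likelihoods are linearly independent, as Gaussian densities are.

We need three lemmas. The first describes one Bayesian step. Its logarithmic identity underlies the martingale argument of \cite{JST}.

\begin{lemma}\label{lem:step}
Write $\mu,\psi,m,d,K$ for $\mu_{i,t},\psi_{i,t+1},m_{i,t},d_{i,t},K_{i,t}$, and $\E_t=\E(\cdot\,|\,\G_t)$.
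\begin{itemize}
\item[(i)] For every $\theta$, $\ \mu(\theta)\big(\int\sqrt{\ell_i^\theta\ell_i^*}\big)^2\le\E_t\psi(\theta)\le\mu(\theta)+d$.
\item[(ii)] If $\mu(\theta^*)>0$, then
\[
\E_t\frac1{\psi(\theta^*)}\le\frac1{\mu(\theta^*)},\qquad
\E_t\log\psi(\theta^*)=\log\mu(\theta^*)+K,\qquad
\E_t\psi(\theta^*)\ge\mu(\theta^*)(1+4d^2).
\]
\item[(iii)] If $\mu(\theta^*)>0$ and $\Lambda\subseteq\bar\Theta_i$, then $0\le\E_t\psi(\Lambda)-\mu(\Lambda)\le2K$ and $\E_t(\psi(\Lambda)-\mu(\Lambda))^2\le2K$.
\end{itemize}
\end{lemma}

\begin{proof}
Integrals are taken over $\{m>0\}$. The lower bound in (i) follows from $\E_t\psi(\theta)\ge\mu(\theta)\int\ell_i^*\ell_i^\theta/m$ and the Cauchy--Schwarz inequality. For the upper bound, view $\psi(\theta)$ as a function of the signal. It has values in $[0,1]$, and $\int\psi(\theta)m=\mu(\theta)$.

Now let $\mu(\theta^*)>0$ and $\chi^2=\int(\ell_i^*-m)^2/m$. For $\Lambda\subseteq\bar\Theta_i$ we have $\psi(\Lambda)=\mu(\Lambda)\ell_i^*/m$, so $\E_t\psi(\Lambda)=\mu(\Lambda)(1+\chi^2)$. Taking $\Lambda=\{\theta^*\}$ and using $\chi^2\ge4d^2$ gives (ii). Since $m\ge\mu(\Lambda)\max(m,\ell_i^*)$,
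\[
\E_t(\psi(\Lambda)-\mu(\Lambda))^2\le\mu(\Lambda)\chi^2\le\int\frac{(\ell_i^*-m)^2}{\max(m,\ell_i^*)}\le2K.
\]
The last step uses $x\log(x/y)-x+y\ge(x-y)^2/(2\max(x,y))$, which follows from Taylor's formula in $x$. This proves (iii).
\end{proof}

The argument of \cite{MJ} passes through forecasts of arbitrarily long signal sequences. The second lemma is a quantitative substitute that needs only two consecutive forecast errors.

\begin{lemma}\label{lem:test}
If agent $i$ is separating, then $\delta\mu_{i,t}(\Delta_i)\le d_{i,t}$. If she is self-reliant, then
\[
\delta^3\mu_{i,t}(\theta)\le2d_{i,t}+\E(d_{i,t+1}\,|\,\G_t)\qquad\text{for all }\theta\in\Delta_i.
\]
\end{lemma}

\begin{proof}
The first claim follows from $m_{i,t}-\ell_i^*=\sum_{\theta\in\Delta_i}\mu_{i,t}(\theta)(\ell_i^\theta-\ell_i^*)$. For the second, let
\[
B=\{\ell_i^\theta>\ell_i^*\},\qquad f=1_B-\int_B\ell_i^*,\qquad g(\theta')=\int f\ell_i^{\theta'}.
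\]
Then $|f|,|g|\le1$ and $g(\theta)\ge\delta$. Write $\langle\mu,g\rangle=\sum_{\theta'}\mu(\theta')g(\theta')$, so that $|\langle\mu_{i,t+1},g\rangle|\le d_{i,t+1}$. The neighbors' terms in \eqref{eq:update} are $\G_t$-measurable, and $f(\omega_{i,t+1})$ has conditional mean zero. Hence, in the notation of Lemma~\ref{lem:step},
\[
\E_td_{i,t+1}\ge\E_t\big[f(\omega_{i,t+1})\langle\mu_{i,t+1},g\rangle\big]=a_{ii}(t)\int f\langle\psi,g\rangle\ell_i^*
\ge a_{ii}(t)\Big(\int f\langle\psi,g\rangle m-2d\Big).
\]
By Bayes' rule the last integral equals $\langle\mu,g^2\rangle\ge\delta^2\mu(\theta)$. Since $\delta\le a_{ii}(t)\le1$, the claim follows.
\end{proof}

We now follow expected beliefs along the backward walk. Define
\[
y_\theta(i,t)=\E\mu_{i,t}(\theta),\qquad u(i,t)=\sum_{\theta\ne\theta^*}y_\theta(i,t),\qquad h(i,t)=-\E\log\mu_{i,t}(\theta^*),\qquad \Phi=u+h^2.
\]
Fix $s<T$ and run the walk from $(i,T)$. Call a $\theta$-test at step $t$ \emph{decisive} if its agent is separating, or if $t\le T-2$ and step $t+1$ is also a $\theta$-test. For $\theta\ne\theta^*$, let $W_\theta$ be the event that none of the steps $s,\dots,T-1$ is a decisive $\theta$-test. Put $\tau_\theta=s$ on $W_\theta$. Otherwise let $\tau_\theta$ be the largest such step, which is the first one the walk meets. Finally, let
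\[
\sigma=\min_{\theta\ne\theta^*}\tau_\theta,\qquad J_\theta=N_\theta(\tau_\theta),\qquad q=\max_{\theta\ne\theta^*}\Ew_{i,T}\big[y_\theta(X_s,s)1_{W_\theta}\big].
\]
Both $\tau_\theta$ and $\sigma$ are stopping times of the walk. Under Assumption~\ref{as:agents}, a $\theta$-test at a step $t>s$ that is not decisive takes place at a self-reliant agent. Step $t-1$ is then a decisive $\theta$-test with conditional probability at least $\delta$. Consequently
\begin{equation}\label{eq:tail}
\Pw_{i,T}(J_\theta\ge r+2)\le(1-\delta)^r\quad(r\ge1),\qquad \Ew_{i,T}J_\theta\le2/\delta.
\end{equation}

\begin{lemma}\label{lem:round}
Let Assumption~\ref{as:agents} hold, and suppose $\E[1/\mu_{j,t_0}(\theta^*)]\le1/p$ for all $j$, where $p\in(0,1]$. Then, from time $t_0$ on, $u\le\Phi\le2u/p$ and $\max_j\Phi(j,t)$ is nonincreasing. Moreover, there is $c=c(\delta,p,|\Theta|)>0$ such that for all $i$ and $t_0\le s<T$,
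\begin{equation}\label{eq:round}
\Phi(i,T)+c\,\Phi(i,T)^2\le\Ew_{i,T}\Phi(X_\sigma,\sigma)+q.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step}(ii) and convexity, $\E[1/\mu_{j,t}(\theta^*)]\le1/p$ for all $t\ge t_0$. On $(0,1]$ we have $1-x\le-\log x\le(1-x)/\sqrt x$. With the Cauchy--Schwarz inequality this gives $u\le h\le\sqrt{u/p}$, and so $u\le\Phi\le2u/p$.

Let $e(j,t)=\E d_{j,t}$ and $\kappa(j,t)=\E K_{j,t}$. Again by Cauchy--Schwarz, $\E[\mu_{j,t}(\theta^*)d_{j,t}^2]\ge p\,e(j,t)^2$. Lemma~\ref{lem:step} and the convexity of $-\log$ therefore give
\begin{align*}
u(j,t+1)&\le\textstyle\sum_ka_{jk}(t)u(k,t)-4p\,a_{jj}(t)e(j,t)^2,\\
h(j,t+1)&\le\textstyle\sum_ka_{jk}(t)h(k,t)-a_{jj}(t)\kappa(j,t),\\
y_\theta(j,t+1)&\le\textstyle\sum_ka_{jk}(t)y_\theta(k,t)+a_{jj}(t)\big(1_{\{j\in D_\theta\}}e(j,t)+2\kappa(j,t)\big).
\end{align*}
The first two lines and Jensen's inequality show that $\Phi(j,t+1)\le\sum_ka_{jk}(t)\Phi(k,t)$. This proves the monotonicity.

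From now on we drop the subscripts of $\Ew_{i,T}$, and functions without an argument are evaluated at $(i,T)$. Put
\[
Q=\Ew\sum_{t=\sigma}^{T-1}1_{\{X_t=X_{t+1}\}}e(X_t,t)^2,\qquad
H=\Ew\sum_{t=\sigma}^{T-1}1_{\{X_t=X_{t+1}\}}\kappa(X_t,t).
\]
Optional stopping in the first two recursions yields $\Ew u(X_\sigma,\sigma)\ge u+4pQ$ and $\Ew h(X_\sigma,\sigma)\ge h+H$. By Jensen's inequality and $h\ge u$,
\begin{equation}\label{eq:gain}
\Ew\Phi(X_\sigma,\sigma)-\Phi\ge4pQ+2uH.
\end{equation}

Fix $\theta\ne\theta^*$, and let $\Sigma_\theta$ be the sum of $e(X_t,t)$ over the $J_\theta$ steps $t\ge\tau_\theta$ that are $\theta$-tests. Since $\tau_\theta\ge\sigma$, Cauchy--Schwarz and \eqref{eq:tail} give $\Ew\Sigma_\theta\le\sqrt{2Q/\delta}$. Outside $W_\theta$ the step $\tau_\theta$ is decisive, so taking expectations in Lemma~\ref{lem:test} gives $y_\theta(X_{\tau_\theta},\tau_\theta)\le2\delta^{-3}\Sigma_\theta$. Indeed, if the agent is not separating, then step $\tau_\theta+1$ is a $\theta$-test at the same agent, and both of the required forecast errors appear in $\Sigma_\theta$. Optional stopping at $\tau_\theta$ in the third recursion now gives
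\[
y_\theta\le q+(2\delta^{-3}+1)\Ew\Sigma_\theta+2H\le q+5\delta^{-4}\sqrt Q+2H.
\]
Summing over $\theta$, we get $u\le C_1(q+\sqrt Q+H)$ with $C_1=5|\Theta|\delta^{-4}$. Multiply by $u\le1$ and use $C_1u\sqrt Q\le(u^2+C_1^2Q)/2$ to obtain
\[
u^2\le2C_1q+C_1^2Q+2C_1uH\le\frac{C_1^2}p\,(q+4pQ+2uH).
\]
Together with \eqref{eq:gain} and $\Phi\le2u/p$, this proves \eqref{eq:round} with $c=p^3/(4C_1^2)$.
\end{proof}

Iterating the lemma gives a bound in which the network enters only through the number of rounds.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:agents} hold, and let $\mu_{j,0}(\theta^*)\ge p>0$ for all $j$. There is a constant $C$, depending only on $\delta$, $p$ and $|\Theta|$, such that for all $i$, $T$ and all integers $k\ge1$,
\[
\E\big[1-\mu_{i,T}(\theta^*)\big]\le\frac3p\,\Pw_{i,T}(R<k)+\frac Ck.
\]
\end{theorem}

\begin{proof}
Take $s=t_0=0$ and $J=1+\sum_{\theta\neq\theta^*}J_\theta$. By \eqref{eq:tail}, $\Ew[J(J+1)]\le M$ for a constant $M=M(\delta,|\Theta|)$. Let $C=\max(3/p,M/c)$. We show by induction on $T$ that, for every integer $k$,
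\begin{equation}\label{eq:induct}
\Phi(i,T)\le\frac3p\,\Pw_{i,T}(R<k)+\frac C{\max(k,1)}.
\end{equation}
If $T=0$ or $k\le1$, the right side is at least $3/p\ge\Phi+1$.

Let $T\ge1$ and $k\ge2$. Let $R'$ be the largest number of disjoint rounds among the steps $0,\dots,\sigma-1$. If $\tau_\theta=\sigma$, then the steps $\sigma,\dots,T-1$ contain at most $J_\theta$ disjoint rounds. At most one round of a disjoint family straddles the two ranges, so $R\le J+R'$.

Put $W=\bigcup_{\theta\ne\theta^*}W_\theta$, so that $q\le\Pw(W)$. Both $J$ and $W$ are determined by $X_T,\dots,X_\sigma$, and
\[
\Phi(X_\sigma,\sigma)+1_W\le\frac3p\,\Pw(R'<k-J\,|\,X_T,\dots,X_\sigma)+\frac C{\max(k-J,1)}.
\]
Outside $W$ this is the induction hypothesis, by the Markov property and $\sigma<T$. On $W$ we have $\sigma=0$, so the right side is at least $3/p$.

The number $v=\max(k-J,1)$ satisfies $k-v\le J$ and $k\le v(J+1)$. Hence $1/v\le1/k+J(J+1)/k^2$. Taking expectations and using \eqref{eq:round}, we find
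\[
\Phi(i,T)+c\,\Phi(i,T)^2\le\frac3p\,\Pw_{i,T}(R<k)+\frac Ck+\frac{CM}{k^2}.
\]
If $\Phi(i,T)\le C/k$, then \eqref{eq:induct} is clear. Otherwise $c\,\Phi(i,T)^2\ge CM/k^2$, and \eqref{eq:induct} follows from the last display. Since $u\le\Phi$, the theorem is proved.
\end{proof}

The term $C/k$ cannot be replaced by $o(1/k)$, even for two agents and two states.

\begin{example}\label{ex:sharp}\normalfont
Let $\Theta=\{\theta^*,\theta\}$, with uniform priors. Agent 1 has uninformative signals. Agent 2 sees a coin that shows heads with probability $1/3$ under $\theta^*$ and $2/3$ under $\theta$. Both are separating with $\delta=1/3$. Given $k$, put $\eta=1/(2k)$ and repeat the following three periods $4k^2$ times:
\[
\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1-\eta&\eta\\1&0\end{pmatrix}.
\]
For the walk from agent 1 at the final time, $R$ is binomial with mean $2k$. By the Chernoff bound, $\Pw(R<k)\le e^{-k/4}$.

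In one repetition, agent 1's belief $x$ on $\theta$ moves a fraction $\eta$ of the way to its Bayesian update, as in Newton's recursive estimator \cite{Newton}. Thus $x'=x(1+\eta\xi)$ with $-1/2\le\xi\le1$. In the notation of Lemma~\ref{lem:step}, $\chi^2\le x^2/2$, so $\E(\xi\,|\,x)=-(1-x)\chi^2/x\ge-x/2$. From $1/(1+a)\le1-a+2a^2$ for $a\ge-1/2$ we get
\[
\E(1/x'\,|\,x)\le(1+2\eta^2)/x+\eta/2.
\]
At the final time, therefore, $\E(1/x)\le e^2(k+2)$, and $\E x\ge e^{-2}/(k+2)$.
\end{example}

We come to the main result. It places no restriction on the priors.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:agents}, the agents learn in probability if and only if {\rm(G)} holds and {\rm(E$_\theta$)} holds for every $\theta\ne\theta^*$. The necessity does not require Assumption~\ref{as:agents}.
\end{theorem}

\begin{proof}
Suppose the agents learn in probability. If (G) failed, then by \eqref{eq:support} some agent would have $\mu_{i,t}(\theta^*)=0$ at infinitely many deterministic times. So (G) holds. For $\theta\neq\theta^*$, iterating the lower bound in Lemma~\ref{lem:step}(i) gives
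\[
y_\theta(i,T)\ge\Ew_{i,T}\big[\beta^{N_\theta(0)}\mu_{X_0,0}(\theta)\big].
\]
For all integers $N,r\ge0$ we have $2^{-N}\le\beta^{N-r}+2^{-r}$. By \eqref{eq:walk}, it follows that $z_{i,T}(\theta)\le\beta^{-r}y_\theta(i,T)+2^{-r}$. Letting $T\to\infty$ and then $r\to\infty$ proves (E$_\theta$).

Conversely, assume the conditions. If $z_{i,t+1}(\theta^*)>0$, there is $j$ with $a_{ij}(t)z_{j,t}(\theta^*)>0$. Keeping only the corresponding term of \eqref{eq:update} and using Lemma~\ref{lem:step}(ii), we see by induction that $\E[1/\mu_{i,t}(\theta^*)]<\infty$ whenever $z_{i,t}(\theta^*)>0$. By (G), Lemma~\ref{lem:round} therefore applies for some $t_0$ and $p$. Let $\bar\Phi(t)=\max_j\Phi(j,t)$, which decreases to a limit $\bar\Phi(\infty)$.

Fix $s\ge t_0$. By \eqref{eq:support} there is a finite $L$ with $y_\theta(j,s)\le Lz_{j,s}(\theta)$ for all $j$ and $\theta$. On $W_\theta$ we have $N_\theta(s)=J_\theta$. Splitting according to whether $J_\theta\ge r+2$, and using \eqref{eq:tail} and \eqref{eq:walk}, we get
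\[
q\le(1-\delta)^r+2^{r+1}L\max_{\theta\ne\theta^*}z_{i,T}(\theta)\qquad\text{for every }r\ge1.
\]
Hence $q\to0$ as $T\to\infty$, uniformly in $i$. Apply \eqref{eq:round} to an agent who attains $\bar\Phi(T)$, note that $\Phi(X_\sigma,\sigma)\le\bar\Phi(s)$, and let $T\to\infty$. This gives
\[
\bar\Phi(\infty)+c\,\bar\Phi(\infty)^2\le\bar\Phi(s).
\]
Letting $s\to\infty$ shows that $\bar\Phi(\infty)=0$. Thus $\E[1-\mu_{i,t}(\theta^*)]\to0$ for every $i$.
\end{proof}

\section{Almost Sure Learning}\label{sec:as}

The mode of convergence in Theorem~\ref{thm:main} cannot be strengthened, even if the network is strongly connected at all times and all self-reliances exceed $1/2$.

\begin{example}\label{ex:as}\normalfont
Take the signals and priors of Example~\ref{ex:sharp}, with $a_{21}(t)=1/4$ and $a_{12}(t)=\eta_t=1/((t+3)\log(t+3))$. The number $\bar z_t=\max_iz_{i,t}(\theta)$ is nonincreasing, and $z_{2,t+1}(\theta)\le\frac58\bar z_t$. Hence $\bar z_{t+2}\le(1-\frac38\eta_{t+1})\bar z_t$. So (E$_\theta$) holds, and the agents learn in probability.

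On the other hand, for some $c_0>0$,
\[
\mu_{2,t+1}(\theta)\ge\tfrac14\mu_{1,t}(\theta)\ge\tfrac18\prod_{s<t}(1-\eta_s)\ge c_0/\log(t+3).
\]
While $\mu_{2,t}(\theta)\le1/4$, each head multiplies it by at least $6/5$. During $[2^j,2^{j+1})$, a run of $O(\log j)$ heads therefore lifts it above $1/4$. This interval contains exponentially many disjoint blocks of that length, and each consists of heads with probability $j^{-O(1)}$. By the Borel--Cantelli lemma, $\limsup_t\mu_{2,t}(\theta)\ge1/4$ almost surely.
\end{example}

In this example the influence of agent 2 vanishes. When no agent's influence vanishes, the criterion holds path by path, and the network may react to the beliefs. Let $\F_t\subseteq\G_t\subseteq\F_{t+1}$ be $\sigma$-fields such that $\omega_t$ is $\F_t$-measurable, $A(t)$ is $\G_t$-measurable, and $\omega_{t+1}$ is independent of $\G_t$. Then $\mu_t$ and $z_t$ are $\F_t$-measurable, and (G) and (E$_\theta$) are events. The bound on $a_{ii}(t)$ in Assumption~\ref{as:agents} is now required almost surely. Lemmas~\ref{lem:step} and~\ref{lem:test} remain valid with the same proofs.

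\begin{assumption}\label{as:influence}
There are $\pi_*>0$ and deterministic probability vectors $\pi(t)$, with all entries at least $\pi_*$, such that $\pi(t+1)^{\top}\E(A(t)\,|\,\F_t)=\pi(t)^{\top}$ for all $t$.
\end{assumption}

This is a form of Class $\mathcal P^*$ \cite{TN}. It covers fixed irreducible matrices, the random networks of \cite{PFT}, and all doubly stochastic weights, however they depend on past beliefs. It implies
\[
\E[\pi(t+1)^\top z_{t+1}(\theta)]\le\E[\pi(t)^\top z_t(\theta)]-\frac{\pi_*}2\,\E\sum_{i\in D_\theta}a_{ii}(t)z_{i,t}(\theta),
\]
and therefore
\begin{equation}\label{eq:zsum}
\E\sum_t\sum_{i\in D_\theta}a_{ii}(t)z_{i,t}(\theta)<\infty.
\end{equation}

\begin{definition}
A $\theta$-trap on a sample path is a sequence of nonempty sets $U_t\subseteq\mathcal N$, defined for large $t$, such that $\sum_t\lambda_t<\infty$, where
\[
\lambda_t=\sum_{i\in U_{t+1}}\Big(\sum_{j\notin U_t}a_{ij}(t)+1_{\{i\in U_t\cap D_\theta\}}a_{ii}(t)\Big).
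\]
\end{definition}

The next lemma produces traps. Its proof adapts the convex comparison functions of \cite{TN}, and the splitting into clusters is in the spirit of the decomposition--separation theorem \cite{Sonin}.

\begin{lemma}\label{lem:trap}
Let Assumption~\ref{as:influence} hold. For $t\ge s$, let $x(t)\in[0,1]^n$ be $\F_t$-measurable, with
\[
x_i(t+1)=a_{ii}(t)\hat x_i(t)+\sum_{j\ne i}a_{ij}(t)x_j(t),\qquad\hat x_i(t)\in[0,1].
\]
Define
\[
\epsilon_i(t)=\begin{cases}x_i(t)^2+\E_t\hat x_i(t)^2,&i\in D_\theta,\\
|\E_t\hat x_i(t)-x_i(t)|+\E_t(\hat x_i(t)-x_i(t))^2,&i\notin D_\theta.\end{cases}
\]
If $\E\sum_{t\ge s}\sum_ia_{ii}(t)\epsilon_i(t)<\infty$, then almost surely either $x(t)\to0$, or there is a $\theta$-trap with $x_i(t)>0$ for all $i\in U_t$.
\end{lemma}

\begin{proof}
Put $\xi_{ii}(t)=\hat x_i(t)$ and $\xi_{ij}(t)=x_j(t)$ for $j\ne i$. For an integer $r\ge2$ let
\[
V_r(t)=\sum_i\pi_i(t)x_i(t)^r,\qquad
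\Gamma_r(t)=\sum_i\pi_i(t+1)\Big(\sum_ja_{ij}(t)\xi_{ij}(t)^r-x_i(t+1)^r\Big)\ge0.
\]
We have $\E_t\hat x_i(t)^r-x_i(t)^r\le r^2\epsilon_i(t)$. This is immediate for $i\in D_\theta$ and follows from Taylor's formula otherwise. By Assumption~\ref{as:influence},
\[
\E\big(V_r(t+1)+\Gamma_r(t)\,|\,\F_t\big)\le V_r(t)+r^2\,\E\Big(\sum_ia_{ii}(t)\epsilon_i(t)\,\Big|\,\F_t\Big).
\]
The error terms have an integrable sum. Subtracting their partial sums from $V_r$ gives an $L^1$-bounded supermartingale, so $V_r(t)$ converges almost surely. Taking expectations also gives $\E\sum_t\Gamma_2(t)<\infty$. The bracket in $\Gamma_2$ equals $\sum_ja_{ij}(t)(\xi_{ij}(t)-x_i(t+1))^2$, and $\E_t(\hat x_i(t)-x_i(t))^2\le\epsilon_i(t)$ for every $i$. It follows that, almost surely,
\begin{equation}\label{eq:flow}
\sum_t\Big(\sum_{i,j}a_{ij}(t)\big(x_j(t)-x_i(t+1)\big)^2+\sum_{i\in D_\theta}a_{ii}(t)x_i(t)^2\Big)<\infty.
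\end{equation}

Fix a path on which \eqref{eq:flow} holds and every $V_r$ converges. The functions $1,x^2,x^3,\dots$ span a dense subspace of $C[0,1]$. So the measures that put mass $\pi_i(t)$ at $x_i(t)$ converge weakly to a measure $\rho$. Since $\pi_i(t)\ge\pi_*$, the set of coordinates of any limit point of $x(t)$ equals the support of $\rho$, which is therefore finite. Let $b$ be its largest element. If $b=0$, then $x(t)\to0$.

Otherwise choose $\gamma\in(0,b/3)$ so that $[b-3\gamma,b)$ misses the support. For large $t$ the set $U_t=\{i:x_i(t)>b-\gamma\}$ is nonempty, and $x_j(t)<b-2\gamma$ for $j\notin U_t$. Then $\gamma^2\lambda_t$ is at most the $t$-th term of \eqref{eq:flow}, so $(U_t)$ is a $\theta$-trap.
\end{proof}

\begin{theorem}\label{thm:as}
Let Assumptions~\ref{as:agents} and~\ref{as:influence} hold, and let $\theta\ne\theta^*$. On almost every path on which {\rm(G)} holds,
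\[
z_t(\theta)\to0\quad\Longrightarrow\quad\mu_t(\theta)\to0.
\]
If $\ell_i^\theta(\omega_{i,1})>0$ almost surely for all $i$, the converse implication also holds on almost every such path.
\end{theorem}

\begin{proof}
Up to a null set, (G) is the union of the events $\{\min_i\mu_{i,s}(\theta^*)\ge1/k\}\in\F_s$, over $s$ and $k$. We condition on one of them that has positive probability. This preserves all hypotheses from time $s$ on.

As in \cite{JST,PFT}, we use an influence-weighted potential, $L_t=-\sum_i\pi_i(t)\log\mu_{i,t}(\theta^*)$. Lemma~\ref{lem:step}(ii) and convexity give
\[
\E(L_{t+1}\,|\,\F_t)\le L_t-\pi_*\E\Big(\sum_ia_{ii}(t)K_{i,t}\,\Big|\,\F_t\Big).
\]
Hence $\E\sum_{t\ge s}\sum_ia_{ii}(t)K_{i,t}<\infty$. Moreover $L_t$ converges, so $w=\inf_{i,\,t\ge s}\mu_{i,t}(\theta^*)>0$ almost surely. Pinsker's inequality $2d_{i,t}^2\le K_{i,t}$ and Lemma~\ref{lem:test} now yield
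\[
\E\sum_{t\ge s}\sum_ia_{ii}(t)\mu_{i,t}(\Delta_i)^2<\infty.
\]
For a self-reliant agent we used here that $a_{ii}(t)\ge\delta$ makes $\sum_t\E d_{i,t}^2$ finite.

Take $x_i(t)=\mu_{i,t}(\theta)$ and $\hat x_i(t)=\psi_{i,t+1}(\theta)$. For $i\notin D_\theta$, Lemma~\ref{lem:step}(iii) with $\Lambda=\{\theta\}$ gives $\epsilon_i(t)\le4K_{i,t}$. For $i\in D_\theta$ we have $\hat x_i(t)\le\psi_{i,t+1}(\Delta_i)$, and the choice $\Lambda=\bar\Theta_i$ gives $\epsilon_i(t)\le3\mu_{i,t}(\Delta_i)^2+4K_{i,t}$. So Lemma~\ref{lem:trap} applies. If $\mu_t(\theta)\not\to0$, there is a $\theta$-trap on which, by \eqref{eq:support}, $z_{i,t}(\theta)>0$. For any $\theta$-trap,
\begin{equation}\label{eq:ztrap}
\min_{i\in U_{t+1}}z_{i,t+1}(\theta)\ge(1-\lambda_t)\min_{i\in U_t}z_{i,t}(\theta).
\end{equation}
Since $\sum_t\lambda_t<\infty$, we conclude that $z_t(\theta)\not\to0$.

For the converse, take $x(t)=z_t(\theta)$, with $\hat x_i=x_i/2$ for $i\in D_\theta$ and $\hat x_i=x_i$ otherwise. Lemma~\ref{lem:trap} applies by \eqref{eq:zsum}. If $z_t(\theta)\not\to0$, the converse of \eqref{eq:support} gives a $\theta$-trap with
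\[
\varrho_t=\min_{i\in U_t}\frac{\mu_{i,t}(\theta)}{\mu_{i,t}(\theta^*)}>0.
\]
The Bayesian step of an agent outside $D_\theta$ does not change her odds of $\theta$ against $\theta^*$. So for $i\in U_{t+1}$, all the terms of \eqref{eq:update} have odds at least $\varrho_t$, apart from terms of total weight at most $\lambda_t$. This gives $\mu_{i,t+1}(\theta)\ge\varrho_t(\mu_{i,t+1}(\theta^*)-\lambda_t)$, and hence $\varrho_{t+1}\ge\varrho_t(1-\lambda_t/w)$. Thus $\liminf_t\varrho_t>0$, and $\mu_t(\theta)\not\to0$.
\end{proof}

Theorem~\ref{thm:MJ} is a special case. There every agent is self-reliant, $\pi(t)$ is the stationary vector of $A$, and (G) holds because $A$ is primitive. If $D_\theta\ne\emptyset$, then $A_\theta$ is irreducible and substochastic with a row sum below one, so its powers tend to zero. We record two more consequences. Call a link $i\to j$ \emph{persistent} on a sample path if $\sum_ta_{ij}(t)=\infty$.

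\begin{corollary}\label{cor}
Let Assumptions~\ref{as:agents} and~\ref{as:influence} hold.
\begin{itemize}
\item[(i)] The agents learn on almost every path that satisfies {\rm(G)} and has, for some $\gamma>0$, infinitely many disjoint $\gamma$-epochs of bounded length.
\item[(ii)] Suppose all agents are self-reliant and all priors and likelihoods are positive. On almost every path, the agents learn if and only if, for each $\theta\ne\theta^*$, every agent belongs to $D_\theta$ or can reach $D_\theta$ along persistent links.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Fix $\theta\ne\theta^*$. Take an epoch that starts at $s$ and has length at most $b$, and apply its definition to an agent $i$ who maximizes $z_{i,s}(\theta)$. We obtain $j\in D_\theta$ and $s<t\le s+b$ with
\[
a_{jj}(t)z_{j,t}(\theta)\ge2^{-b}\gamma^2\max_iz_{i,s}(\theta).
\]
By \eqref{eq:zsum} the left side tends to zero along the epochs. The maximum on the right is nonincreasing in $s$, so (E$_\theta$) holds and Theorem~\ref{thm:as} applies.

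(ii) All entries of $z_t(\theta)$ are positive. By Lemma~\ref{lem:trap} and \eqref{eq:ztrap}, almost surely (E$_\theta$) fails exactly when a $\theta$-trap exists. In a trap, $\lambda_t<\delta$ forces $U_{t+1}\subseteq U_t\setminus D_\theta$. So $U_t$ is eventually a fixed nonempty set that misses $D_\theta$ and that no persistent link leaves. Conversely, any such set is a trap. Such a set exists exactly when some agent outside $D_\theta$ cannot reach $D_\theta$ along persistent links. Theorem~\ref{thm:as} completes the proof.
\end{proof}

\section{Conclusion and Future Direction}

We determined when agents who average their posteriors with their neighbors' beliefs learn the truth on a changing network. Provided each agent is self-reliant or separating, the answer depends on the signals only through who can distinguish which state, and it can be read off a linear recursion. The criterion is exact for learning in probability on deterministic networks. With positive likelihoods and no vanishing influence, it is also exact path by path, even when the weights depend on the beliefs. After $k$ rounds of tests the worst-case expected error has order $1/k$, whatever the size of the network.

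Two cases remain without a characterization. Outside Assumption~\ref{as:agents}, the criterion is necessary for deterministic networks, but by Example~\ref{ex:fail} it is not sufficient. Outside Assumption~\ref{as:influence}, Example~\ref{ex:as} shows that it does not imply almost sure learning. We expect that an exact answer in either case has to involve the likelihoods themselves.

\end{document}
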